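\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Power of One, or Almost One, Anonymous Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffled model of differential privacy, the accuracy of a protocol depends on how many messages each user may send. For frequency estimation with $n$ users and a domain of size $B$, Ghazi, Golowich, Kumar, Pagh and Velingker showed that the optimal single-message error is $\tilde\Theta(\min(n^{1/4},\sqrt B))$. This statement hides powers of $\log n$ and $\log B$, and its lower bound does not grow as the privacy parameters $\ep,\delta$ shrink. We strengthen it in two ways.
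\begin{itemize}
\item We determine the optimal single-message error \emph{up to an absolute constant}, as a function of $n$, $B$, $\ep$ and $\delta$. The result holds for every $B$, whenever $\ep\le1$, $\delta\le1/n$ and $\ep^{-2}\ln(1/\delta)\le n^{0.99}$. For constant $\ep$, inverse polynomial $\delta$ and $\log B\le n^{0.33}$, the answer is
\[
\Theta\Big(\min\Big\{\sqrt{B\log n},\ \big(n(\log^2n+\log B)\big)^{1/4}\Big\}\Big).
\]
On large domains a new protocol is needed, because generic privacy amplification provably falls short.
\item We extend the lower bound to arbitrary protocols that send $1+\rho$ messages per user in expectation. For the same $\ep,\delta$, polynomial $B$, and $\rho$ up to a constant times $\min(1,B\log n/n)$, the optimal error is
\[
\Theta\big(\min\{\sqrt{B\log n},\ n^{1/4}\sqrt{\log n},\ (\log n)/\sqrt\rho\}\big).
\]
In particular, the super-constant loss in the $(1+o(1))$-message protocol of Luo, Wang and Yi is necessary.
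\end{itemize}
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06,DKM06} limits what a computation can reveal about any one participant. Its cost in accuracy depends on whom the participants trust. A curator who sees the raw data can release counts with very little noise. If each user must protect their own report, as in the local model, the error grows like the square root of the number of users.

\paragraph{Shuffled Privacy Model.}
The shuffled model~\cite{BEM17,EFM19,CSU19} lies between these two. Users randomize their inputs, and the resulting messages are mixed before an analyzer sees them. Every message has to be anonymized, so the number of messages is a basic resource. Ghazi, Golowich, Kumar, Pagh and Velingker~\cite{GGK21} showed that it matters greatly for frequency estimation. With one message per user the optimal error is $\tilde\Theta(\min(n^{1/4},\sqrt B))$, while polylogarithmically many messages give polylogarithmic error. Later protocols reach polylogarithmic error with only $1+o(1)$ messages per user~\cite{GKMP20,LWY22}.

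We ask what the single-message error is exactly, and how many additional messages it takes to reduce it.

\subsection{Results}

In \emph{frequency estimation}, each of $n$ users holds an item of $[B]=\{1,\dots,B\}$. The analyzer estimates the number of users holding each item, and its error is the largest additive error over all items. We write $\lambda=\ep^{-2}\ln(1/\delta)$ and assume throughout that $\ep\le1$, $\delta\le1/n$ and $\lambda\le n^{0.99}$.

\paragraph{Single-Message Bounds.}
Our main result closes the gap between the upper and lower bounds.

\begin{theorem}[Informal version of Theorems~\ref{thm:lb} \&~\ref{thm:ub}]\label{thm:intro1}
The optimal error of $(\ep,\delta)$-DP frequency estimation in the single-message shuffled model is
\[
\Theta\Big(\min\Big\{n,\ \sqrt{B\lambda},\ (n\lambda\ln n)^{1/4}+\alpha_1\Big\}\Big),
\]
where $\alpha_1$ is the unique positive solution $\alpha$ of
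\[
\alpha\ln\left(1+\frac{\ep\alpha^3}{n\ln(1/\delta)}\ln\Big(1+\ep\min\Big\{\frac{\alpha}{\ln B},\frac n{\alpha^2}\Big\}\Big)\right)=\ln B.
\]
The term $\alpha_1$ can be dropped when $B\le n^{O(1)}$. Messages of $O(\log(Bn))$ bits suffice.
\end{theorem}

Table~\ref{tab} compares this with~\cite{GGK21} for constant $\ep$ and inverse polynomial $\delta$. Corollary~\ref{cor:explicit} gives a closed form for every $B$ in that setting. When $1/\ep$ or $\ln(1/\delta)$ is polynomial in $n$, our lower bound for $B\le n^{O(1)}$ is larger than the earlier one by a polynomial factor.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
Domain size & Lower bound~\cite{GGK21} & Upper bound~\cite{GGK21} & This paper (tight)\\ \hline\hline
$B\le\sqrt n$ & $\sqrt{B/\log B}$ & $\sqrt{B\log n\log B}$ & $\sqrt{B\log n}$\\ \hline
$\sqrt n\le B\le2^{n^{0.33}}$ & $(\frac n{\log n})^{1/4}+\frac{\log B}{\log n}$ & $n^{1/4}\log^{3/4}n\,\sqrt{\log B}$ & $(n(\log^2n+\log B))^{1/4}$\\ \hline
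$n^{0.34}\le\log B\le n^{0.49}$ & $\frac{\log B}{\log n}$ & $n^{1/4}\log^{3/4}n\,\sqrt{\log B}$ & $\frac{\log B}{\log n}$\\ \hline
\end{tabular}
\caption{Single-message error for constant $\ep$ and $\delta=n^{-\Theta(1)}$. Only constant factors are omitted.}
\label{tab}
\end{table}

The upper bounds of~\cite{GGK21} shuffle a locally private randomizer and appeal to privacy amplification. We show that generic amplification, even in its optimal form~\cite{FMT21}, cannot attain Theorem~\ref{thm:intro1} on large domains (Remark~\ref{rem:amp}).

\paragraph{Bounds for Almost One Message.}
Our second result lets users send any number of messages, including none, and restricts only the expectation.

\begin{theorem}[Informal version of Theorem~\ref{thm:multi} \& Corollary~\ref{cor:multi}]\label{thm:intro2}
Let $\ep$ be constant, $\delta=n^{-\Theta(1)}$ and $9\le B\le n^{O(1)}$. Let $0\le\rho\le c\min\{1,B\log n/n\}$ for a small constant $c$. With at most $1+\rho$ messages per user in expectation, the optimal error is
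\[
\Theta\left(\min\left\{\sqrt{B\log n},\ n^{1/4}\sqrt{\log n},\ \frac{\log n}{\sqrt\rho}\right\}\right).
\]
\end{theorem}

Thus the first $\Omega(\min(B,\sqrt n)\log n)$ additional messages, counted over all users, gain at most a constant factor. For $B\ge n$, every protocol with $1+o(1)$ messages per user has error $\omega(\log n)$, whereas a curator achieves $O(\log n)$. The restriction on $\rho$ is of the right order: error $O(\log n)$ is attainable once $\rho$ is a large constant times $\min\{1,B\log n/n\}$~\cite{LWY22}.

\subsection{Overview of Lower Bounds}

\paragraph{Limitations of the Previous Approach.}
The proof in~\cite{GGK21} first converts shuffled privacy to $(\ep+\ln n,\delta)$-local privacy. For $\ep\le1$ this step discards almost all information about $\ep$ and $\delta$. We retain the central idea of~\cite{GGK21}, that accuracy and privacy \emph{together} limit the information in a message, but we avoid the conversion.

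\paragraph{Two Inputs Control All Others.}
Let $P_x$ be the law of the message on input $x$, and let $W=\min(P_1,P_2)$. If the error is $\alpha$, then $W$ has mass $O(\alpha^2/n)$ (Lemma~\ref{lem:overlap}). A user holding $x$ must stay hidden when all the others hold $1$, and also when they all hold $2$. We show that this bounds an exponential moment of $P_x/W$, at a scale that depends sharply on $\ep$ and $\delta$ (Lemma~\ref{lem:moment}). In particular, a single measure of mass $O(\alpha^2/\lambda)$ dominates a constant part of every $P_x$.

\paragraph{Two Hard Instances.}
The first instance is uniform on $K$ items. Finding the items with unusually large counts requires a dominating measure of mass $\Omega(K)$ (Lemma~\ref{lem:dom}). Optimizing $K$ gives the terms $\sqrt{B\lambda}$ and $(n\lambda\ln n)^{1/4}$. The second instance plants one item in a very large domain. It uses the full exponential moment and gives $\alpha_1$. With $1+\rho$ messages, the mass of the analogue of $W$ grows by only $O(\rho)$, which leads to Theorem~\ref{thm:intro2}.

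\subsection{Overview of the Protocol}

A user reports a random hash function and the hash of their item, or occasionally a noise message. Finer hashes collide less, but they need more noise messages, and each noise message displaces a real one. The exponential moment condition permits a way around this conflict: a message type that is rarely sent may be far more revealing than a typical one.

We therefore use two resolutions. A small random fraction of the users send fine hashes, which serve to discard the items that nobody holds. All hashes are then used to estimate the at most $n$ remaining items. The coarse hashes thus pay for a union bound over $n$ items rather than $B$.

\subsection{Related Work}

\paragraph{Single-Message Protocols.}
The closest work is~\cite{GGK21}. For $B=2$, Ghazi, Kumar, Manurangsi and Pagh~\cite{GKMP20} proved that the squared error is $\Omega(\log n)$. They also compare the overlap of two message distributions with their likelihood ratio. Lemma~\ref{lem:overlap} is essentially due to Chan, Shi and Song~\cite{CSS12} (see also~\cite{GGK21}), and we reprove it for completeness. Planting an item and applying Fano's inequality goes back to~\cite{BS15,DJW18}. Lower bounds from dominating measures appear in~\cite{CGKM21}.

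Canonne and Gentle~\cite{CG25} study local histograms at large privacy parameters.\footnote{Theorem~12 in the September 2024 arXiv version of~\cite{CG25} states a single-message error of $O(\sqrt{\lambda\log B})$ in our normalization. As a guarantee over all datasets, this is incompatible with the lower bound of~\cite{GGK21} and with ours.} Takagi and Liew~\cite{TL26} and Shvets~\cite{Shv26} analyze shuffling through second moments of likelihood ratios. The latter treats $\ell_2$ frequency estimation under a $\chi^2$ budget, and also finds it useful to give a strong signal to a random fraction of the users. Our privacy proof follows the blanket method of Balle et al.~\cite{BBGN19}, and shuffled local hashing was studied by Wang et al.~\cite{WXD19}. For $B\le n^{O(1)}$, our upper bound amounts to tuning these known components.

\paragraph{Multi-Message Protocols.}
Accurate histogram protocols appear in~\cite{GGK21,BC20,GKMP20,CZ22,LWY22}. The protocol attaining the third term of Theorem~\ref{thm:intro2} is due to Luo, Wang and Yi~\cite{LWY22}. Our contribution there is the matching lower bound.

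\subsection{Organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:single} states the single-message bounds and proves the lower bound. Section~\ref{sec:multi} treats additional messages, and Section~\ref{sec:conc} lists open problems. The protocol is in Appendix~\ref{app:ub}, and the closed forms are derived in Appendix~\ref{app:explicit}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We identify a measure on a countable set with its mass function. We write $|U|$ for the total mass of $U$ and $U\wedge U'$ for the pointwise minimum. For distributions $\mathsf P,\mathsf Q$ and an event $E$, data processing gives the following form of Fano's inequality:
\begin{equation}\label{eq:fano}
\mathsf P(E)\ln\frac1{\mathsf Q(E)}\le\KL(\mathsf P\|\mathsf Q)+\ln2 .
\end{equation}
We often use that $\ln(1+Cu)\le C\ln(1+u)$ for $C\ge1$, $u\ge0$, and that $e^u-1\le2u$ for $u\in[0,1]$.

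\subsection{Differential Privacy}

A mechanism $\mathcal M$ is \emph{$(\ep,\delta)$-DP} if $\p[\mathcal M(X)\in E]\le e^\ep\,\p[\mathcal M(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one entry. This property is preserved by post-processing. Integrating over level sets shows that every function $\phi$ with values in $[0,H]$ satisfies
\begin{equation}\label{eq:dpfun}
\E\,\phi(\mathcal M(X))\le e^\ep\,\E\,\phi(\mathcal M(X'))+\delta H .
\end{equation}

\subsection{Shuffled Model}

We use the model of the lower bounds in~\cite{GGK21}. Every user applies the same randomizer, with independent private coins. On input $x$ its \emph{output} is a finite multiset of messages from a countable set, and $R_x$ denotes the law of this output. The analyzer receives all messages in uniformly random order, and this view must be $(\ep,\delta)$-DP.

We write $P_x(z)$ for the probability that the output consists of the one message $z$. A protocol is \emph{single-message} if $|P_x|=1$ for all $x$. Let $f_v$ be the number of users holding $v$. A protocol \emph{has error $\alpha$} if, on every dataset, its estimates satisfy $\max_v|\hat f_v-f_v|\le\alpha$ with probability at least $3/4$.

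We use one standard identity~\cite{BBGN19}. Suppose $P$ has density $\ell$ with respect to $Q$, and shuffle one sample of $P$ with $n-1$ samples of $Q$. Averaging over the position of the first sample shows that the result has density
\begin{equation}\label{eq:density}
\Lambda(z_1,\dots,z_n)=\frac1n\sum_{i=1}^n\ell(z_i)
\end{equation}
with respect to $Q^n$.

\subsection{Parameters}

Put $L=\ln(1/\delta)$, $\lambda=L/\ep^2$ and $D=\ln B$. All statements below assume that $n$ exceeds a sufficiently large absolute constant and that
\[
B\ge2,\qquad0<\ep\le1,\qquad0<\delta\le1/n,\qquad\lambda\le n^{0.99}.
\]
In particular, $\lambda\ge L\ge\ln n$ and $\ep^2\ge n^{-0.99}\ge\delta^{0.99}$. Define
\[
\alpha_0=(n\lambda\ln n)^{1/4},\qquad
\kappa(\alpha)=\frac{\ep\alpha^3}{nL}\ln\Big(1+\ep\min\Big\{\frac\alpha D,\frac n{\alpha^2}\Big\}\Big),\qquad
\Gamma(\alpha)=\alpha\ln(1+\kappa(\alpha)).
\]
Note that $n^{1/4}\le\alpha_0\le\sqrt n$. The function $\kappa$ is increasing, because $\ln(1+u)/u$ is decreasing. Hence there is a unique $\alpha_1>0$ with $\Gamma(\alpha_1)=D$, and
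\begin{equation}\label{eq:scale}
\Gamma(t\alpha)\ge t\,\Gamma(\alpha)\qquad\text{for all }t\ge1.
\end{equation}

\begin{lemma}\label{lem:polyB}
If $B\le n^C$ for a constant $C\ge1$, then $\alpha_1\le4C\alpha_0$ for all large $n$.
\end{lemma}
\begin{proof}
Both $\alpha_0/D$ and $n/\alpha_0^2$ are at least $1$, so $\kappa(\alpha_0)\ge\alpha_0^3/(2n\lambda)=(\ln n)/(2\alpha_0)$. Thus $\Gamma(\alpha_0)\ge(\ln n)/4\ge D/(4C)$, and we apply~\eqref{eq:scale}.
\end{proof}

\section{Single-Message Lower and Upper Bounds}\label{sec:single}

The following two theorems give Theorem~\ref{thm:intro1}. Their implied constants are absolute.

\begin{theorem}[Lower bound]\label{thm:lb}
If a single-message $(\ep,\delta)$-DP protocol has error $\alpha$, then
$\alpha=\Omega(\min\{n,\sqrt{B\lambda},\alpha_0+\alpha_1\})$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:ub}
There is a single-message $(\ep,\delta)$-DP protocol with messages of $O(\log(Bn))$ bits and error
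$O(\min\{n,\sqrt{B\lambda},\alpha_0+\alpha_1\})$.
\end{theorem}

\begin{corollary}[Closed form]\label{cor:explicit}
Let $\ep$ be constant, $\delta=n^{-\Theta(1)}$ and $D_0=(n\ln n)^{1/3}$. Up to constant factors, the optimal single-message error is
\[
\begin{cases}
\sqrt{\min\{B,\sqrt n\}\ln n}&\text{if }D\le\ln^2n,\\[3pt]
\big(nD\ln n\,/\ln(eD_0/D)\big)^{1/4}&\text{if }\ln^2n\le D\le D_0,\\[3pt]
\min\{n,\ D/\ln(eD/D_0)\}&\text{if }D\ge D_0.
\end{cases}
\]
\end{corollary}

Section~\ref{sec:tools} derives the consequences of accuracy and privacy that we need. Sections~\ref{sec:small} and~\ref{sec:large} prove Theorem~\ref{thm:lb}, using one lemma whose proof is postponed to Section~\ref{sec:dom}.

\subsection{Preliminaries for Lower Bounds}\label{sec:tools}

\begin{lemma}[Accuracy bounds the overlap; cf.~\cite{CSS12,GGK21}]\label{lem:overlap}
If an $(\ep,\delta)$-DP protocol with any number of messages has error $\alpha$, then $|R_x\wedge R_y|=O(\alpha^2/n)$ for all $x\ne y$.
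\end{lemma}
\begin{proof}
If $\alpha<1/2$, the estimates distinguish two neighboring datasets, and privacy gives $3/4\le e/4+\delta$, which is false. So $\alpha\ge1/2$, and $d=\lfloor2\alpha\rfloor+1$ is at most $4\alpha$. We may assume that $d\le n/5$ and that $g=|R_x\wedge R_y|/2$ is positive.

Write each of $R_x,R_y$ as a mixture of a common distribution, with weight $g\le1/2$, and a remainder. Let $j$ users hold $x$ and $n-j$ hold $y$. The numbers of users who draw from the two remainders are independent, with laws $\Bin(j,1-g)$ and $\Bin(n-j,1-g)$. Given these two numbers, the law of the analyzer's view does not depend on $j$.

By unimodality, the total variation distance between $\Bin(i,1-g)$ and $\Bin(i+1,1-g)$ is at most the largest atom of the former, which is $O(1/\sqrt{ig})$. So the views for $j=\lfloor n/2\rfloor$ and $j=\lfloor n/2\rfloor+d$ are at distance $O(d/\sqrt{ng})$. Since $d>2\alpha$, accuracy forces this distance to be at least $1/2$. Hence $g=O(d^2/n)$.
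\end{proof}

For the rest of this section, let
\[
T=16\ep n,\qquad\tau=2400\,\ep n/L .
\]
Since $L\ge\ln n$ is large, $\tau\le T$.

\begin{lemma}[Privacy bounds an exponential moment]\label{lem:moment}
Consider a single-message $(\ep,\delta)$-DP protocol and inputs $x,y$, and let $\ell=P_x/P_y\in[0,\infty]$. Then
\[
P_x(\ell>T)\le3\delta\qquad\text{and}\qquad\E_{P_x}\big[(e^{\ell/\tau}-1)\One[\ell\le T]\big]\le301\ep .
\]
\end{lemma}
\begin{proof}
We compare the datasets $(x,y,\dots,y)$ and $(y,\dots,y)$. To \emph{thin to a set $S$} means to keep each message in $S$ independently with some fixed probability, and to replace all other messages by a new symbol $\bot$. This is post-processing. It scales $P_x$ and $P_y$ on $S$ by the same factor, so it does not change $\ell$ on $S$. We keep the names $P_x,P_y,\ell$ after thinning.

\emph{First claim.} Suppose it fails, and thin to $S=\{\ell>T\}$ so that $p=P_x(S)$ lies in $(3\delta,\ep]$. Then $q=P_y(S)\le p/T$, so $q\le p/2$ and $nq\le p/(16\ep)\le1/16$. Consider the event that some message differs from $\bot$. Its probability on the second dataset is at most $nq$. On the first it is larger by $(p-q)(1-q)^{n-1}\ge15p/32$. Privacy gives
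\[
15p/32\le(e^\ep-1)nq+\delta\le p/8+\delta ,
\]
which contradicts $p>3\delta$.

\emph{Second claim.} Messages with $\ell<300$ contribute at most $e^{300/\tau}-1\le\ep$, because $300/\tau=\ep\lambda/(8n)$. Suppose that $S=\{300\le\ell\le T\}$ contributes more than $300\ep$, and thin to $S$ so that it contributes exactly $300\ep$. Now $\ell(\bot)\le1$ and $\E_{P_y}\ell=1$. Put $g=e^{\ell/\tau}-1$ on $S$ and $g(\bot)=0$. Then
\[
\E_{P_y}[\ell g]=300\ep,\qquad m:=\E_{P_y}g\le\ep .
\]
Let $\Lambda$ be as in~\eqref{eq:density}, and let $E=\{\Lambda\ge1+3\ep\}$. Privacy gives $(1+3\ep)P_y^n(E)\le(1+2\ep)P_y^n(E)+\delta$, so
\begin{equation}\label{eq:rare}
P_y^n(E)\le\delta/\ep\le\sqrt\delta .
\end{equation}

We contradict~\eqref{eq:rare} by a change of measure. Let $P'=(1+g)P_y/(1+m)$. Using $\ell\le\tau g$ and $\ell\le T$ on $S$, we get
\[
\E_{P'}\ell=\frac{1+300\ep}{1+m}\ge1+149\ep,\qquad
\E_{P'}\ell^2\le\E_{P_y}[\ell^2(1+g)]\le1+300\ep(\tau+T)\le9601\,\ep^2n .
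\]
By Chebyshev's inequality, $(P')^n(E)\ge1-9601/146^2\ge1/2$. Jensen's inequality gives $\E_{P_y}\ln(1+g)\le\ln(1+m)$, and therefore
\[
\KL(P'\|P_y)\le\E_{P_y}[(1+g)\ln(1+g)]-\ln(1+m)\le\E_{P_y}[g\ln(1+g)]=\frac{300\ep}\tau=\frac L{8n}.
\]
Now~\eqref{eq:fano} and~\eqref{eq:rare} yield $L/4\le L/8+\ln2$, which is false for large $n$.
\end{proof}

Fix a protocol as in Theorem~\ref{thm:lb}. Let $W=P_1\wedge P_2$ and $\ell_x=P_x/W=\max\{P_x/P_1,P_x/P_2\}$. The two lemmas show that, for every $x$,
\begin{equation}\label{eq:W}
|W|=O(\alpha^2/n),\qquad P_x(\ell_x>T)\le6\delta,\qquad
\E_{P_x}\big[(e^{\ell_x/\tau}-1)\One[\ell_x\le T]\big]\le602\ep .
\end{equation}

\subsection{Small- and Intermediate-Domain Regimes}\label{sec:small}

The next lemma says that an accurate protocol has no small dominating measure. It does not use privacy.

\begin{lemma}[Domination bound]\label{lem:dom}
There is an absolute constant $c>0$ with the following property. Consider a protocol with any number of messages and error $\alpha$. Let $A\subseteq[B]$ have size $K\ge2$, where $K\ln K\le n$. Let $U$ be a finite measure on outputs such that
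\[
R_x(\{o:R_x(o)\le U(o)\})\ge1/8\qquad\text{for all }x\in A.
\]
Then $\alpha^2\ge c\,(n/K)\ln K$ or $|U|\ge cK$.
\end{lemma}

\begin{lemma}\label{lem:small}
In the setting of Theorem~\ref{thm:lb}, $\alpha=\Omega(\min\{\sqrt{B\lambda},\alpha_0\})$.
\end{lemma}
\begin{proof}
By~\eqref{eq:W}, $\E_{P_x}[\ell_x\One[\ell_x\le T]]\le602\ep\tau$. Markov's inequality gives $P_x(\ell_x\le1204\ep\tau)\ge1/2-6\delta$. So Lemma~\ref{lem:dom} applies to $U=1204\ep\tau W$, and $|U|=O(\alpha^2/\lambda)$.

Let $K_*=\alpha_0^2/\lambda=\sqrt{n\ln n/\lambda}$, so that $n^{0.005}\le K_*\le\sqrt n$. Take $K=\min\{B,\lfloor K_*\rfloor\}$. In the first case of Lemma~\ref{lem:dom}, $\alpha^2\ge c(n/K_*)\ln K_*=\Omega(\alpha_0^2)$. In the second, $\alpha^2=\Omega(K\lambda)=\Omega(\min\{B\lambda,\alpha_0^2\})$.
\end{proof}

\subsection{Large-Domain Regime}\label{sec:large}

\begin{lemma}\label{lem:large}
In the setting of Theorem~\ref{thm:lb}, if $B>n^3$ and $\alpha\le n/1000$, then $\alpha=\Omega(\alpha_1)$.
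\end{lemma}
\begin{proof}
Let $V$ be uniform on $A=\{2,\dots,B\}$, and let $\theta=8\alpha/n$. Each user independently holds $V$ with probability $\theta$. Otherwise, with equal probabilities, the user holds either $1$ or a fresh uniform element of $A$. Given $V=v$, the messages are independent with law
\[
Q_v=(1-\theta)Q+\theta P_v,\qquad\text{where }Q=\tfrac12P_1+\tfrac12\bar P\text{ and }\bar P=\tfrac1{|A|}\textstyle\sum_{u\in A}P_u .
\]

By Lemma~\ref{lem:small}, $\alpha=\Omega(n^{1/4})$. With probability $1-o(1)$, at least $4\alpha$ users hold $V$ and the fresh uniform elements are distinct. So with probability at least $2/3$, the item of $A$ with the largest estimate is $V$. If the messages were drawn from $Q^n$ independently of $V$, this probability would be $1/|A|$. By~\eqref{eq:fano}, $n\,\E_V\KL(Q_V\|Q)\ge D/2$. Also,
\[
\KL(Q_v\|Q)=(1-\theta)\E_Q\ln\frac{Q_v}Q+\theta\,\E_{P_v}\ln\frac{Q_v}Q\le\theta\,\E_{P_v}\ln\Big(1+\theta\frac{P_v}Q\Big),
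\]
because the first expectation is nonpositive. Taking $Z\sim P_V$, we obtain
\begin{equation}\label{eq:info}
\alpha\,\E\ln\Big(1+\theta\frac{P_V(Z)}{Q(Z)}\Big)\ge\frac D{16}.
\end{equation}

We split the ratio into a factor controlled by privacy and a factor controlled by accuracy:
\[
X=\frac{\ell_V(Z)}\tau\One[\ell_V(Z)\le T],\qquad Y=\theta\tau\frac{W(Z)}{Q(Z)}.
\]
The logarithm in~\eqref{eq:info} is always at most $D$, since $P_v\le2(B-1)Q$. By~\eqref{eq:W}, the event $\ell_V(Z)>T$ contributes at most $6\delta\alpha D\le D/32$ to the left side. Thus $J=\E\ln(1+XY)$ satisfies
\begin{equation}\label{eq:J}
\alpha J\ge D/32 .
\end{equation}
Put $s=\ep\alpha^3/(nL)$. The law of $Z$ is $\bar P\le2Q$, and $W\le P_1\le2Q$. Therefore
\[
\E Y\le2\theta\tau|W|=O(s),\qquad Y\le2\theta\tau=O(sn/\alpha^2).
\]
Since $(e^u-1)/u$ is increasing, \eqref{eq:W} also gives, for every $u>0$,
\begin{equation}\label{eq:tail}
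\E\big[X\One[X>u]\big]\le\frac{602\,\ep u}{e^u-1}.
\end{equation}

We bound $J$ in two ways. First take $u=\ln(1+64\cdot602\,\ep\alpha/D)$. Pointwise,
\[
\ln(1+XY)\le\ln(1+uY)+(X/u)\One[X>u].
\]
By Jensen's inequality and~\eqref{eq:tail}, $J\le\ln(1+u\,\E Y)+D/(64\alpha)$. With~\eqref{eq:J}, this gives
\begin{equation}\label{eq:first}
\alpha\ln\big(1+s\ln(1+\ep\alpha/D)\big)=\Omega(D).
\end{equation}
Next take $u=\ln(1+\ep n/\alpha^2)$. Then~\eqref{eq:tail} gives
\[
\E[XY]\le u\,\E Y+O(sn/\alpha^2)\cdot\E\big[X\One[X>u]\big]=O(su).
\]
Since $J\le\ln(1+\E[XY])$, we get
\begin{equation}\label{eq:second}
\alpha\ln\big(1+s\ln(1+\ep n/\alpha^2)\big)=\Omega(D).
\end{equation}
The smaller of the left sides of~\eqref{eq:first} and~\eqref{eq:second} is $\Gamma(\alpha)$. The lemma follows from~\eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $B\le n^3$, combine Lemmas~\ref{lem:small} and~\ref{lem:polyB}. For $B>n^3$, Lemma~\ref{lem:small} gives $\alpha=\Omega(\alpha_0)$, and Lemma~\ref{lem:large} gives $\alpha=\Omega(\min\{n,\alpha_1\})$.
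\end{proof}

\begin{remark}\label{rem:amp}
Generic amplification~\cite{FMT21} certifies $(\ep,\delta)$-DP for $\ep_L$-locally private randomizers with $e^{\ep_L}=O(n/\lambda)$. For such a randomizer, $\ell_x=O(n/\lambda)$ everywhere. The left side of~\eqref{eq:info} is then $O(\alpha\theta|W|n/\lambda)=O(\alpha^4/(n\lambda))$. So for $B>n^3$ the error is $\Omega(\min\{n,(n\lambda D)^{1/4}\})$. In the setting of Corollary~\ref{cor:explicit} with $\ln^2n\le D\le n^{0.33}$, this exceeds the optimum by a factor $\Omega(\log^{1/4}n)$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:dom}}\label{sec:dom}

Only a constant part of each $R_x$ is dominated, and the rest may reveal $x$ completely. We therefore plant users who draw only from the dominated part. This is not a legal execution of the protocol, but we show that it is statistically close to one.

The hypothesis implies $|U|\ge1/8$. By decreasing $c$, we may thus assume that $K$ exceeds any fixed constant. In this proof, $o(1)$ refers to $K\to\infty$. Put
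\[
f=n/K\ge\ln K,\qquad\Delta=\tfrac18\sqrt{f\ln K},\qquad\theta=\Delta/n,
\]
so that $n\theta^2=(\ln K)/(64K)$. We assume $\alpha\le\Delta/4$ and prove that $|U|=\Omega(K)$.

\paragraph{The dominated parts.}
Let $Q=\frac1K\sum_{x\in A}R_x$, $b=16|U|$ and $S_x=\{o:R_x(o)\le bQ(o)\}$. We have $Q(\{U>bQ\})\le1/16$, so the average of $R_x(S_x)$ over $A$ is at least $1/16$. Hence $A'=\{v\in A:R_v(S_v)\ge1/32\}$ has size at least $K/32$. For $v\in A'$, let $G_v$ be $R_v$ conditioned on $S_v$. Then $G_v\le32R_v$ and $G_v\le32bQ$.

\paragraph{The planted experiment.}
Define laws on input--output pairs in which the input lies in $A$ by
\[
\pi(x,o)=R_x(o)/K,\qquad\pi_v(x,o)=(1-\theta)\pi(x,o)+\theta\,\One[x=v]\,G_v(o).
\]
In the \emph{honest} experiment, the $n$ pairs are drawn from $\pi^n$. In the \emph{planted} experiment, $V$ is uniform on $A'$ and the pairs are drawn from $\pi_V^n$. In both, the outputs are shuffled and passed to the analyzer.

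The functions $\phi_v(x,o)=\One[x=v]G_v(o)/\pi(x,o)$ have mean $1$ under $\pi$, have disjoint supports, and are at most $32K$. So
\[
\E_\pi\Big[\frac{\pi_v}\pi\cdot\frac{\pi_{v'}}\pi\Big]=1-\theta^2+\theta^2\,\E_\pi[\phi_v\phi_{v'}]\le1+32K\theta^2\,\One[v=v'].
\]
Raising to the $n$th power and averaging over $v,v'\in A'$ gives
\[
\chi^2\big(\E_V\pi_V^n\,\big\|\,\pi^n\big)\le\frac{\exp(32Kn\theta^2)}{|A'|}\le\frac{32}{\sqrt K}.
\]
The pairs in the two experiments are therefore at total variation distance $o(1)$.

\paragraph{The analyzer produces a short list containing $V$.}
Let $a=1/6144$. In the honest experiment, the Chernoff bound gives
\[
\p[f_u\ge f+\Delta/4]\le e^{-\Delta^2/(48f)}=K^{-2a}\qquad\text{for each }u\in A.
\]
By Markov's inequality and accuracy, with probability at least $3/4-o(1)$ there are at most $K^{1-a}$ such items and all estimates are within $\Delta/4$. The same then holds in the planted experiment.

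In the planted experiment, $f_V$ has mean $f+\Delta(1-1/K)$ and variance at most $2f=128\Delta^2/\ln K$. So $f_V\ge f+3\Delta/4$ with probability $1-o(1)$. Let $\mathcal L=\{u\in A:\hat f_u\ge f+\Delta/2\}$. It follows that the event
\[
E=\{V\in\mathcal L\text{ and }|\mathcal L|\le K^{1-a}\}
\]
has probability at least $1/2$ in the planted experiment.

\paragraph{The information bound.}
If instead the outputs were drawn from $Q^n$ independently of $V$, then $E$ would have probability at most $K^{1-a}/|A'|\le32K^{-a}$. For each $v\in A'$,
\[
n\KL\big((1-\theta)Q+\theta G_v\,\|\,Q\big)\le n\theta^2\chi^2(G_v\|Q)\le32b\,n\theta^2=\frac{b\ln K}{2K}.
\]
Now~\eqref{eq:fano} gives $\frac12(a\ln K-\ln32)\le\frac{b\ln K}{2K}+\ln2$. For large $K$ this implies $16|U|=b\ge aK/2$.\qed

\section{Multi-Message Protocols with Small Overhead}\label{sec:multi}

Let $k\in\{1,2,\dots\}\cup\{\infty\}$ and $\rho\ge0$. A \emph{$(k,\rho)$-protocol} is one in which, on every input, a user sends at most $k$ messages, and at most $1+\rho$ in expectation. Put
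\[
\mu=\frac{\lambda}{\min\{k,1/\ep\}}=\frac L{\ep\min\{1,k\ep\}},\qquad\text{so that }L\le\mu\le\lambda .
\]

\begin{theorem}[Lower bound with additional messages]\label{thm:multi}
There is an absolute constant $c>0$ with the following property. Let $B\ge9$ and $0\le\rho\le c\min\{1,B\mu/n\}$. If an $(\ep,\delta)$-DP $(k,\rho)$-protocol has error $\alpha$, then
\[
\alpha=\Omega\Big(\min\Big\{\sqrt{B\mu},\ (n\mu\ln n)^{1/4},\ \sqrt{(\mu\ln n)/\rho}\Big\}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:multi}
The bound of Theorem~\ref{thm:multi} is tight up to constant factors if $B\le n^{O(1)}$, $k\ge2$, and either $k=O(1)$ or $\ep=\Omega(1)$.
\end{corollary}
\begin{proof}
Here $\mu=\Theta(\lambda)$. Theorem~\ref{thm:ub} and Lemma~\ref{lem:polyB} give the first two terms. For the third we use the following result of Luo, Wang and Yi~\cite[Lemmas~3.5--3.6 and Theorem~3.7]{LWY22}. For an integer $2\le b\le B/2$, let $\rho_b=32b\ln(2/\delta)/(\ep^2n)$. If $\rho_b\le1$, there is a private-coin $(\ep,\delta)$-DP $(2,\rho_b)$-protocol with error $O\big(D+\sqrt{D(n/b+\lambda)}\big)$.

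The third term matters only if $\rho n\ge\alpha_0^2$. In that case, the largest $b$ with $\rho_b\le\rho$ satisfies $2\le b\le B/2$ and $b=\Theta(\rho n/\lambda)$. The resulting error is $O(\sqrt{(\lambda\ln n)/\rho})$.
\end{proof}

Identity~\eqref{eq:density} is no longer available, so we need another way to use privacy. Let $M_y(z)$ be the expected number of copies of $z$ sent on input $y$. Note that $M_y\ge P_y$ and $|M_y|\le1+\rho$.

\begin{lemma}\label{lem:multipriv}
Let $t=6400\,n/\mu$. In an $(\ep,\delta)$-DP $(k,\rho)$-protocol, for all inputs $x,y$, the set $S=\{z:P_x(z)>tM_y(z)\}$ satisfies $P_x(S)\le3/4$.
\end{lemma}
\begin{proof}
Suppose not. Let $N$ be the number of a user's messages that lie in $S$, and let $h=e^{-4\ep N}$. Subscripts on expectations indicate the user's input. We have $\E_yN=M_y(S)\le1/t$, so $a:=\E_yh\ge1-4\ep/t\ge1-0.02\ep$. By convexity in $\ep\in[0,1]$,
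\[
e^\ep\,\E_xh\le\tfrac14e^\ep+\tfrac34e^{-3\ep}\le1-0.28\ep .
\]

The product $F$ of the values of $h$ over all users is a function of the shuffled messages. For $H>0$ we have $F\le\min\{F,H\}+F^2/H$. Apply~\eqref{eq:dpfun} to $\min\{F,H\}$ and the datasets $(y,\dots,y)$ and $(x,y,\dots,y)$. This gives
\[
a^n\le e^\ep(\E_xh)\,a^{n-1}+\delta H+(\E_yh^2)^n/H .
\]
Optimizing $H$ yields $a^n\ep/4\le2\sqrt{\delta(\E_yh^2)^n}$. Hence
\[
\ep^2\le64\,\delta\,\big(1+a^{-2}\Var_yh\big)^n\le64\,\delta\exp(2n\Var_yh).
\]
Finally, $0\le1-h\le\min\{1,4\ep N\}$ and $N\le k$, so
\[
\Var_yh\le\E_y(1-h)^2\le16\ep\min\{1,k\ep\}\,\E_yN\le\frac{16L}{\mu t}=\frac L{400n}.
\]
Thus $\ep^2\le64\,\delta^{0.995}$, which contradicts $\ep^2\ge\delta^{0.99}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $\omega=O(\alpha^2/n)$ be the bound of Lemma~\ref{lem:overlap}. We may assume $\omega\le1/400$, since otherwise $\alpha=\Omega(\sqrt n)$ and we are done. We take $c\le1/200$.

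By Lemma~\ref{lem:overlap}, at most one input produces the empty output with probability greater than $\omega$. Call the other inputs \emph{regular}. On a regular input $x$, the bound on the expectation shows that two or more messages are sent with probability at most $\rho+\omega$. Therefore
\[
|P_x|\ge1-\rho-2\omega\ge0.99,\qquad|M_x-P_x|\le2\rho+2\omega .
\]
For distinct regular $y,y'$, it follows that $|M_y\wedge M_{y'}|\le|P_y\wedge P_{y'}|+4\rho+4\omega\le5(\rho+\omega)$.

Fix distinct regular inputs $y_1,\dots,y_8$, and define a measure on one-message outputs by
\[
U=t\sum_{i<j}M_{y_i}\wedge M_{y_j},\qquad\text{so that }|U|=O\big((\alpha^2+\rho n)/\mu\big).
\]
Let $x$ be regular and draw an output from $R_x$. If it is a single message $z$, let $I$ be the number of indices $j$ with $P_x(z)\le tM_{y_j}(z)$. Otherwise let $I=0$. Lemma~\ref{lem:multipriv} gives $\E I\ge8(0.99-0.75)=1.92$. Since $I\le1+7\cdot\One[I\ge2]$, we get $\p[I\ge2]\ge1/8$. Moreover, $I\ge2$ implies $P_x(z)\le U(z)$.

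Lemma~\ref{lem:dom} therefore applies to sets of regular inputs. So there is an absolute constant $c_1>0$ such that, for every $2\le K\le B-1$ with $K\ln K\le n$,
\begin{equation}\label{eq:dichotomy}
\alpha^2\ge c_1(n/K)\ln K\qquad\text{or}\qquad\alpha^2+\rho n\ge c_1K\mu .
\end{equation}
Let $K_0=\min\{B-1,\lfloor\sqrt{n\ln n/\mu}\rfloor\}$ and $K=\max\{K_0,\lceil2\rho n/(c_1\mu)\rceil\}$. If $c\le c_1/8$, then $K\le\min\{B-1,n/\ln n\}$, so~\eqref{eq:dichotomy} holds for this $K$.

In the second case of~\eqref{eq:dichotomy}, $\alpha^2\ge c_1K\mu/2=\Omega(\min\{B\mu,\sqrt{n\mu\ln n}\})$. In the first case with $K=K_0$, we get $\alpha^2=\Omega(\sqrt{n\mu\ln n})$ as in Lemma~\ref{lem:small}. In the first case with $K>K_0$, we have $K_0<B-1$, and hence $n^{0.005}\le K\le4\rho n/(c_1\mu)$. Then $\alpha^2=\Omega((\mu\ln n)/\rho)$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conc}

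We determined the single-message error of frequency estimation up to a constant factor, and the rate at which additional messages reduce it. Three cases are not settled here. The first is $\lambda=n^{1-o(1)}$, where the shuffled model approaches the local model. The second is small $\ep$ with unbounded $k$, where Theorem~\ref{thm:multi} has $L/\ep$ in place of the $L/\ep^2$ in our upper bounds. The third is the exact dependence on super-polynomial $B$ when additional messages are allowed.

\appendix
\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

We begin with a sufficient condition for privacy that mirrors Lemma~\ref{lem:moment}. Its proof is the blanket argument of~\cite{BBGN19} combined with a Chernoff bound. Let $\sigma=\ep n/(6L)$.

\begin{lemma}\label{lem:blanket}
Let $P_x=(1-\gamma)H_x+\gamma\nu$, where each distribution $H_x$ is supported within the support of the distribution $\nu$. Put $\ell_x=H_x/(\gamma\nu)$. If $\E_{H_x}[e^{\ell_x/\sigma}-1]\le\ep/6$ for all $x$, then the protocol is $(\ep,\delta)$-DP.
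\end{lemma}
\begin{proof}
Call a user \emph{truthful} if they draw from $H_x$ rather than $\nu$. Let the last user's input change from $x$ to $x'$. We may condition on this user being truthful, since otherwise the two views have the same law.

Replace the message of every other truthful user by $\bot$. The real view is a post-processing of this modified view: choose a uniformly random set of other users, one for each $\bot$, and generate their truthful messages. In the modified view, the other messages have law $Q=\gamma\nu+(1-\gamma)\One_\bot$. The density of $H_x$ with respect to $Q$ is $\ell_x$, where $\ell_x(\bot)=0$. Let $\Lambda_x$ be the corresponding density~\eqref{eq:density}. It suffices to show that $\E_{Q^n}[\Lambda_x-e^\ep\Lambda_{x'}]_+\le\delta$.

For $u\ge0$ we have $e^{\pm u}\le1\pm u+u(e^u-1)$. Hence $\E_Qe^{\pm\ell_x/\sigma}\le\exp((\pm1+\ep/6)/\sigma)$. Using $[w]_+\le(\sigma/n)e^{nw/\sigma}$, we get
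\[
\E_{Q^n}\big[\pm(\Lambda_x-1)-\ep/3\big]_+\le\frac\sigma n\,e^{-n\ep/(6\sigma)}\le\frac\delta6 ,
\]
and likewise for $x'$. Since $e^\ep(1-\ep/3)\ge1+\ep/3$,
\[
[\Lambda_x-e^\ep\Lambda_{x'}]_+\le[\Lambda_x-1-\ep/3]_++e^\ep[1-\Lambda_{x'}-\ep/3]_+ .
\]
The expectation is at most $(1+e)\delta/6\le\delta$.
\end{proof}

\paragraph{Small domains.}
Error $n$ is trivial. If $\gamma=72B\lambda/n$ is at most $1/2$, use randomized response~\cite{War65,BBGN19}: $H_x$ is the point mass at $x$ and $\nu$ is uniform on $[B]$. Then $\ell_x(x)/\sigma=\ep/12$, so Lemma~\ref{lem:blanket} gives privacy. The indicator vector of each message has total variance at most $2\gamma$. Subtract $\gamma n/B$ from each message count and divide by $1-\gamma$. The resulting estimates are unbiased, with expected squared $\ell_2$ error at most $8\gamma n$. By Markov's inequality the error is $O(\sqrt{B\lambda})$.

If $72B\lambda/n>1/2$, the term $\sqrt{B\lambda}$ is redundant. For $B\le n^3$ it is $\Omega(\sqrt n)$, hence $\Omega(\alpha_0+\alpha_1)$ by Lemma~\ref{lem:polyB}. For $B>n^3$ it exceeds $n$. It remains to achieve error $O(\alpha)$ for $\alpha=\max\{\alpha_0,\alpha_1\}$.

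\paragraph{The two-level randomizer.}
Let
\[
\gamma=\tfrac12\min\{1,\alpha^2/n\},\qquad p=\min\big\{1,\max\{D/\alpha,\ \alpha^2/n\}\big\}.
\]
Obtain $q_1$ and $q_2$ by rounding, respectively,
\[
\frac{288\lambda}{\gamma n}\qquad\text{and}\qquad\frac{12\,pL}{\gamma n\ep\ln(1+\ep/(12p))}
\]
up to integer powers of two. Since $p/\ln(1+\ep/(12p))\le24/\ep$, we have $q_2\le q_1$. Since $\gamma n\ge\alpha_0^2/2$, we have $q_1=O(\lambda/\alpha_0^2)\le1/2$. Also $q_2\ge p^2/n\ge n^{-2}$.

Embed $[B]$ in the smallest field $\mathbb F$ of characteristic two with at least $\max\{B,n^2\}$ elements. Fix sets $\mathbb F_j\subseteq\mathbb F$ of size $q_j|\mathbb F|$ for $j=1,2$. A message is a triple $(j,a,b)\in\{1,2\}\times\mathbb F^2$, which takes $O(\log(Bn))$ bits. We call $j$ its \emph{level}, and say that it \emph{covers} $v$ if $av+b\in\mathbb F_j$. A user holding $x$ acts as follows.
\begin{itemize}
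\item With probability $\gamma$, send a uniformly random triple.
\item Otherwise, choose level $2$ with probability $p$ and level $1$ with probability $1-p$. Send a uniformly random triple of that level that covers $x$.
\end{itemize}
Affine maps are pairwise independent. So, given its level $j$, the message covers each $v\ne x$ with probability $q_j$.

\paragraph{Privacy.}
On truthful messages of level $1$, $\ell_x/\sigma\le2/(\gamma q_1\sigma)\le\ep/24$. On truthful messages of level $2$, $\ell_x/\sigma=2p/(\gamma q_2\sigma)\le\ln(1+\ep/(12p))$. Each level contributes at most $\ep/12$ to the expectation in Lemma~\ref{lem:blanket}, so the protocol is private.

\paragraph{The analyzer.}
If message $i$ has level $j$, put $\xi_{i,v}=(\One[\text{it covers }v]-q_j)/(1-q_j)$. Let $Y_v$ be the number of level-$2$ messages that cover $v$. For a large absolute constant $C$, set
\[
\tilde f_v=\frac1{1-\gamma}\sum_i\xi_{i,v},\qquad m=n\big((1-\gamma)p+\gamma/2\big)q_2,\qquad d=C\alpha p .
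\]
The analyzer outputs $\hat f_v=\tilde f_v$ if $Y_v\ge m+d$, and $\hat f_v=0$ otherwise.

\paragraph{Accuracy of the estimates.}
We show that, with probability at least $9/10$, $|\tilde f_v-f_v|=O(\alpha)$ for all $v$ with $f_v>0$.

If user $i$ does not hold $v$, then $\xi_{i,v}\in[-1,1]$ has mean zero and variance at most $2q_1$. We have $nq_1=O(\alpha_0^2/\ln n)$. By Bernstein's inequality and a union bound over at most $n$ items, these users contribute $O(\alpha_0)$ to every such estimate, except with probability $1/20$.

If user $i$ holds $v$, then $\xi_{i,v}$ has mean $1-\gamma$ and variance at most $\E(\xi_{i,v}-1)^2\le2\gamma$. Summed over all users, these variances are at most $2\gamma n\le\alpha^2$. By Markov's inequality, the resulting vector of deviations has $\ell_2$ norm $O(\alpha)$, except with probability $1/20$.

\paragraph{Accuracy of the threshold test.}
We first claim that
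\begin{equation}\label{eq:signal}
\alpha p\ln(1+\alpha p/m)=\Omega(D).
\end{equation}
Since $\gamma\le p$, we have $m\le2npq_2$, and hence
\[
\frac{\alpha p}m=\Omega\Big(\frac1p\cdot\frac{\alpha\gamma\ep\ln(1+\ep/p)}L\Big)=\Omega\Big(\frac{\kappa(\alpha)}p\Big).
\]
To see the last step, note that for $p<1$ the second fraction equals $\kappa(\alpha)/2$. For $p=1$ it is at least $\alpha\gamma/(2\lambda)$, while $\min\{\alpha/D,n/\alpha^2\}\le\min\{1,n/\alpha^2\}$ gives $\kappa(\alpha)\le2\alpha\gamma/\lambda$.

If $p=1$, then~\eqref{eq:signal} follows from $\Gamma(\alpha)\ge D$. If $p<1$, then $\alpha p\ge D$ and $\alpha\kappa(\alpha)\ge\Gamma(\alpha)\ge D$, so
\[
\alpha p\ln(1+\kappa(\alpha)/p)\ge\tfrac12\min\{\alpha p,\alpha\kappa(\alpha)\}\ge D/2 .
\]
This proves~\eqref{eq:signal}. In particular, $d^2/m\ge d\ln(1+d/m)=\Omega(CD)$. Also $d\ge C\min\{\alpha,D\}\ge C\min\{\ln n,D\}$.

The count $Y_v$ is a sum of independent indicators with mean $m+f_v(1-\gamma)p(1-q_2)$. If $f_v=0$, the Chernoff bound gives
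\[
\p[Y_v\ge m+d]\le\exp\big(-\tfrac d2\ln(1+d/m)\big)\le\frac1{20B}.
\]
If $f_v\ge8C\alpha$, the mean is at least $m+2d$, and
\[
\p[Y_v<m+d]\le\exp\Big(-\frac{d^2}{2m+4d}\Big)\le\exp\Big(-\frac16\min\Big\{\frac{d^2}m,d\Big\}\Big)\le\frac1{20\min\{n,B\}}.
\]

A union bound shows that, with probability at least $4/5$, none of the failures above occurs. In that case every absent item is estimated by $0$. Every other item either receives the estimate $\tilde f_v=f_v\pm O(\alpha)$, or receives $0$ and has $f_v<8C\alpha$.\qed

\section{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

Here $L$ and $\lambda$ are $\Theta(\ln n)$, and $\alpha_0=\Theta(n^{1/4}\sqrt{\ln n})$. Lemma~\ref{lem:polyB} handles $D\le\ln n$. For larger $D$, by~\eqref{eq:scale}, it is enough to find $a$ with $\Gamma(a)=\Theta(D)$, since then $\alpha_1=\Theta(a)$.

Suppose $\ln n\le D\le D_0$. Put $t=D_0/D$ and $a=D_0(t\ln(et))^{-1/4}$. Then $a^3\le nD$, so the minimum in $\kappa(a)$ is $a/D=t^{3/4}(\ln(et))^{-1/4}\ge1$. Thus $\kappa(a)=\Theta((a/D_0)^3\ln(et))=\Theta(D/a)$ and $\Gamma(a)=\Theta(D)$. We have $a^4=nD\ln n/\ln(et)$, which is $O(\alpha_0^4)$ for $D\le\ln^2n$ and $\Omega(\alpha_0^4)$ otherwise.

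Suppose $D\ge D_0$. Put $t=D/D_0$ and $a=D/\ln(et)\ge D_0$. Then
\[
\kappa(a)=\Theta\big(\min\{t^3/\ln^4(et),\ a/\ln n\}\big),\qquad a/\ln n\ge t/\ln(et).
\]
Hence $\ln(1+\kappa(a))=\Theta(\ln(et))$ and $\Gamma(a)=\Theta(D)$. Substituting these values into Theorems~\ref{thm:lb} and~\ref{thm:ub} gives the three cases.\qed

\end{document}
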